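# ON THE STABILITY OF THE PENALTY PARAMETER OF THE ELASTIC MODE FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the elastic mode solves a mathematical program with complementarity constraints (MPCC) for a finite penalty parameter. We ask how large the parameter must be to serve all problems with nearby data as well. We obtain an exact formula for this local threshold, assuming that the set of strong stationarity multipliers is nonempty and bounded and that a second-order sufficient condition holds for every multiplier. The threshold is finite if and only if, for each degenerate pair, either no multiplier vanishes on both members or every nontrivial dependence among the active gradients gives them coefficients of the same strict sign. When it is infinite, no fixed differentiable complementarity penalty is exact for all nearby data. We then specialize to mixed P variational inequalities. If the multiplier polytope is nondegenerate and the threshold is infinite, right-hand side perturbations $q$ in an open cone require a parameter of order at least $1/\|q\|$. If positive multipliers hold the design variables at a nondegenerate vertex, a finite threshold is possible precisely when a reduced Jacobian is a hidden Minkowski matrix.

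## 1. Introduction

Anitescu [1] showed that an MPCC with a Lagrange multiplier and quadratic growth is solved locally by the elastic mode for a finite penalty parameter. He also examined the size of this parameter. Under uniform linear independence, and with one nearly degenerate pair, a large complementarity multiplier indicates a shallow minimum that is better avoided [1, Section 3.2]. His global theory, in contrast, rests on the mixed P property, which permits dependent active gradients.

These results suggest a question. *If the elastic mode is exact at a solution, does a single penalty parameter work for all problems with nearby data, and how large must it be?* We require only that it recover the best solutions in a fixed small ball, so shallow minima play no role.

For an ordinary nonlinear program under the Mangasarian–Fromovitz constraint qualification (MFCQ), exact penalty parameters are locally bounded, because the error bound is stable [12]. MPCCs behave differently. In Subsection 4.4 we give an obstacle problem with a strictly positive multiplier for which the parameter $0$ is exact, whereas a perturbation of order $\tau$ requires the parameter $1/\tau$.

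Exactness and finite termination for a fixed problem were developed further by Hu and Ralph [6], Ralph and Wright [11], and Anitescu, Tseng and Wright [2], and for a structured class by Hu and Liu [7]. The stability of solutions and stationary points is treated in [5, 14]. To our knowledge, the behavior of the penalty threshold under perturbations has not been determined, even under linear independence.

We answer the question under assumptions (H1) and (H2) below. Section 2 characterizes, under (H1) alone, the parameters for which nearby elastic problems have infeasible local minima. Section 3 contains the main result, Theorem 3.4. Section 4 treats mixed P variational inequalities.

**1.1. Formulation.** Let $p=(x,y,w)\in\mathcal R^N$, with $y,w\in\mathcal R^m$, and let the data $d=(f,g,h)$ be twice continuously differentiable. With slack variables, any MPCC takes the form

$$\text{(MPCC)}\qquad \min f(p)\quad\text{subject to}\quad g(p)\le0,\ \ h(p)=0,\ \ y,w\ge0,\ \ y^Tw\le0 .$$

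Up to the signs of $y,w$ and the elimination of the elastic variable, the subproblem of [1, Section 4] is

$$\text{EL}(c)\qquad \min f(p)+c\,y^Tw\quad\text{subject to}\quad g(p)\le0,\ \ h(p)=0,\ \ y,w\ge0 .$$

Fix a feasible point $p^*$ and put $f^*=f(p^*)$. Let $U_r$ be the closed ball of radius $r\le 1$ about $p^*$. We write $d'\to d$ for convergence in $C^2(U_1)$.

A parameter $c\ge0$ is *exact* for $d'$ on $U_r$ if every minimizer of EL($c$) over $U_r$, with data $d'$, satisfies $y^Tw=0$. Let $c_r(d')\in[0,\infty]$ be the infimum of the exact parameters. The *stable threshold* is

$$\bar c=\lim_{r\to0}\bar c_r,\qquad \bar c_r=\limsup_{d'\to d}c_r(d').$$

The existence of the limit is part of Theorem 3.4.

Let $v(d')$ be the optimal value of (MPCC) over $U_r$, equal to $+\infty$ if there is no feasible point. If $p\in U_r$ satisfies the constraints of EL($c$) for $d'$ and $y^Tw>0$, then

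$$c_r(d')\ge\frac{v(d')-f'(p)}{y^Tw}.\tag{1.1}$$

**1.2. Notation.** We discard inactive components of $g$, so that $g(p^*)=0$. After exchanging $y_i$ and $w_i$ where necessary, we have $w^*=0$. The degenerate pairs are indexed by $D=\{i: y_i^*=0\}$.

Let $\phi_j$, $j\in J$, be the active constraint functions: the components of $-g$ and $h$, all $w_i$, and the $y_i$ with $i\in D$. Let $J^+$ index the components of $-g$ and both members of each degenerate pair. The relaxed program (RNLP) has the constraints $\phi_j\ge0$ for $j\in J^+$ and $\phi_j=0$ otherwise.

For $\lambda\in\mathcal R^J$, we denote by $\mu_i(\lambda)$ and $\nu_i(\lambda)$ the components belonging to $y_i$ and $w_i$, with $\mu_i=0$ for $i\notin D$. Derivatives without an argument are evaluated at $p^*$. Define

$$\mathcal L(p,\lambda)=f(p)-\sum_{j\in J}\lambda_j\phi_j(p),\qquad H_\lambda=\nabla^2_{pp}\mathcal L(p^*,\lambda),$$

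$$\Lambda=\{\lambda:\nabla_p\mathcal L(p^*,\lambda)=0,\ \lambda_j\ge0\text{ for }j\in J^+\},$$

$$\Theta=\Big\{\delta:\sum_{j\in J}\delta_j\nabla\phi_j=0\Big\},\qquad k=\dim\Theta .$$

Thus $\Lambda$ is the set of strong stationarity multipliers. We call the elements of $\Theta$ *dependences*.

The multipliers of EL($c$) at $p^*$ are obtained from those $\lambda\in\Lambda$ with $\nu(\lambda)+cy^*\ge0$, by replacing $\nu$ with $\nu+cy^*$. The corresponding Hessian form is

$$Q_{\lambda,c}(u)=u^TH_\lambda u+2c\,u_y^Tu_w .$$

Let $J_i$ be $J$ without the bounds of pair $i$. Let $Z$ and $Z_i$ be the common null spaces of the gradients indexed by $J$ and $J_i$. Let $k_i$ be the dimension of the space of dependences with $\mu_i=\nu_i=0$. Then

$$\dim Z_i=N-|J_i|+k_i,\tag{1.2}$$

and $u_y^Tu_w=u_{y_i}u_{w_i}$ on $Z_i$.

The vector $e_i$ has entry $1$ in position $w_i$, entry $1$ in position $y_i$ if $i\in D$, and zeros elsewhere. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

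**1.3. Assumptions.** The critical cone of (RNLP) and its complementary part are

$$\mathcal C_R=\{u:\nabla f^Tu\le0,\ \nabla\phi_j^Tu\ge0\ (j\in J^+),\ \nabla\phi_j^Tu=0\ (j\notin J^+)\},$$

$$\mathcal C=\{u\in\mathcal C_R:u_y^Tu_w=0\}.$$

We use two assumptions.

**(H1)** $\Lambda$ is nonempty and bounded.

**(H2)** $u^TH_\lambda u>0$ for all $\lambda\in\Lambda$ and all nonzero $u\in\mathcal C$.

Assumption (H2) is the MPCC version of Robinson's second-order condition [13]. It makes $H_\lambda$ positive definite on $Z$. Given (H1), the quadratic growth condition of [1] asks for the same inequality for some $\lambda$ depending on $u$. The two conditions coincide if $g,h$ are affine or if $\Lambda$ is a singleton. In particular, the strict MFCQ and quadratic growth hypotheses of [1, Corollary 3.2] imply (H1) and (H2).

**1.4. Two Results from Nonlinear Programming.** By (H1), no nonzero dependence is nonnegative on $J^+$. Hence (RNLP) and EL($c$) satisfy MFCQ at $p^*$.

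Robinson's error bound [12] therefore applies to both systems. Uniformly for $d'$ near $d$ and $p$ near $p^*$, the distance from $p$ to the feasible set is at most a constant times the constraint violation. In particular, if $p^*$ is the unique minimizer of EL($c$) on $U_r$, then the minimizers for $d'$ tend to $p^*$ as $d'\to d$.

We also need Arutyunov's necessary condition [3], whose short proof we recall.

LEMMA 1.1. *Let $\bar p$ be a local minimizer of $\psi$ subject to $s$ constraints $\phi_j\ge0$ or $\phi_j=0$, with all functions $C^2$. There are a unit vector $(\alpha,\lambda)$, with $\alpha\ge0$ and $\lambda_j\ge0$ for the inequalities, and a subspace $\Pi$ of codimension at most $s$, orthogonal to all $\nabla\phi_j(\bar p)$, with the following property. At $\bar p$, the function $\alpha\psi-\sum\lambda_j\phi_j$ has zero gradient and a Hessian that is positive semidefinite on $\Pi$.*

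**Proof** On a small ball, minimize $\psi(p)+\|p-\bar p\|^4$ plus $n$ times the sum of the fourth powers of the constraint violations. The minimizers $p_n$ tend to $\bar p$. Write the unconstrained first- and second-order conditions at $p_n$, and restrict the latter to the common null space of the $\nabla\phi_j(p_n)$. Normalize the multipliers and pass to a subsequence along which they and the subspaces converge. ⋄

## 2. Infeasible Local Minima of Nearby Elastic Problems

We call $c\ge0$ *unsafe* if there are data $d_n\to d$ and local minimizers $p_n\to p^*$ of EL($c$) with data $d_n$ such that $y_n^Tw_n>0$.

THEOREM 2.1. *Assume (H1). A parameter $c$ is unsafe if and only if there are a pair $i$ and $\lambda\in\Lambda$ such that*

1. *$\nu(\lambda)+cy^*\ge0$ and $\mu_i(\lambda)=\nu_i(\lambda)+cy_i^*=0$, and*
2. *the restriction of $Q_{\lambda,c}$ to $Z_i$ has at most $k_i$ negative eigenvalues.*

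**Proof** Let $c$ be unsafe. Along a subsequence, both members of a fixed pair $i$ are positive at $p_n$. Thus $p_n$ is a local minimizer subject only to the constraints indexed by $J_i$.

Apply Lemma 1.1 at $p_n$ and pass to the limit. By (H1), the limiting coefficient of the objective is positive. After scaling we obtain a multiplier of EL($c$) that vanishes on pair $i$, which is condition 1. We also obtain a subspace of $Z_i$, of dimension at least $N-|J_i|$, on which $Q_{\lambda,c}\ge0$. Condition 2 follows from (1.2).

Conversely, by condition 2 there are linear forms $l_1,\dots,l_{k_i}$, possibly zero, such that $Q_{\lambda,c}\ge0$ on

$$\Pi=\{u\in Z_i:l_1(u)=\dots=l_{k_i}(u)=0\}.$$

Extend the gradients of the bounds in $J_i$ to a maximal independent subset of $\{\nabla\phi_j:j\in J_i\}$. Exactly $k_i$ constraints are left over, all of them components of $-g$ or $h$. Add $\epsilon l_s(p-p^*)$ to the $s$th of these. The common null space of the gradients indexed by $J_i$ becomes $\Pi$.

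Next translate $f,g,h$ by $\epsilon e_i$. At $p_\epsilon=p^*+\epsilon e_i$ the active set is $J_i$, and both members of pair $i$ are positive. Take the multiplier of EL($c$) given by $\lambda$ and increase its inequality components in $J_i$ by $\epsilon$. After a linear term of size $O(\epsilon)$ is added to $f$, this is a multiplier at $p_\epsilon$. It is strictly complementary, so the critical cone is $\Pi$.

Finally add $\sqrt\epsilon\,\|p-p_\epsilon\|^2$ to $f$. The Hessian form is now

$$Q_{\lambda,c}(u)+(2\sqrt\epsilon+O(\epsilon))\|u\|^2,$$

which is positive definite on $\Pi$ for small $\epsilon$. Hence $p_\epsilon$ is a strict local minimizer. Letting $\epsilon\to0$ shows that $c$ is unsafe. ⋄

## 3. The Stable Threshold

We call a degenerate pair $i$ *exposed* if some $\lambda\in\Lambda$ has $\mu_i(\lambda)=\nu_i(\lambda)=0$. We call it *regular* if

$$\mu_i(\delta)\,\nu_i(\delta)>0\quad\text{for every nonzero }\delta\in\Theta .$$

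All degenerate pairs are regular if $k=0$. None is regular if $k\ge2$, since some nonzero dependence then has $\mu_i=0$. A regular pair has $k_i=0$, so at most one multiplier exposes it.

For an exposed regular pair, with exposing multiplier $\lambda$, set

$$\kappa_i=\inf\left\{\frac{u^TH_\lambda u}{-2u_{y_i}u_{w_i}}:\ u\in Z_i,\ u_{y_i}u_{w_i}<0\right\}.$$

Define $c^*=\max\{0,c_1^*,\dots,c_m^*\}$, where

$$c_i^*=\begin{cases}\max_{\lambda\in\Lambda}\,(-\nu_i(\lambda)/y_i^*), & i\notin D,\\ 0,& i\in D\text{ not exposed},\\ \kappa_i,& i\in D\text{ exposed and regular},\\ \infty,& i\in D\text{ exposed and not regular}.\end{cases}\tag{3.1}$$

Under (H2), the number $\kappa_i$ is easy to compute. The map $u\mapsto(a,b)=(u_{y_i},u_{w_i})$ on $Z_i$ has kernel $Z$. Its image is the orthogonal complement of $\{(\mu_i(\delta),\nu_i(\delta)):\delta\in\Theta\}$. Minimizing $u^TH_\lambda u$ with $(a,b)$ fixed gives a quadratic form $S(a,b)$ on that image.

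If $k=1$, the image is a line of negative slope, on which $S=-2\kappa_iab$. If $k=0$, the image is $\mathcal R^2$ and $S=s_{11}a^2+2s_{12}ab+s_{22}b^2$. The vectors of $Z_i$ mapped to $(1,0)$ and $(0,1)$ belong to $\mathcal C$, so $s_{11},s_{22}>0$ and

$$\kappa_i=\sqrt{s_{11}s_{22}}-s_{12}.\tag{3.2}$$

In both cases, inspection of $S(a,b)+2cab$ shows that

$$Q_{\lambda,c}\text{ is positive definite on }Z_i\text{ for all }c<\kappa_i\text{ close to }\kappa_i.\tag{3.3}$$

**3.1. The Upper Bound.** Directions that increase one member of a pair and decrease the other were used under linear independence in [2, 6, 15]. Regularity makes them available here.

LEMMA 3.1. *Assume (H1) and (H2), and let $c>c^*$. For every sufficiently small $r$, the minimizers of EL($c$) over $U_r$ tend to $p^*$ as $d'\to d$, and they satisfy $y^Tw=0$ for all $d'$ near $d$.*

**Proof** Fix $\lambda\in\Lambda$. Since $\nu_i(\lambda)+cy_i^*>0$ for $i\notin D$, it gives a multiplier of EL($c$), and the critical cone of EL($c$) is $\mathcal C_R$.

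We claim that $Q_{\lambda,c}>0$ on $\mathcal C_R\setminus\{0\}$. Otherwise choose a nonzero $u\in\mathcal C_R$ with $Q_{\lambda,c}(u)\le0$ that has the fewest pairs with both members positive. By (H2), it has at least one such pair $i$. The inequality

$$0\ge\nabla f^Tu=\sum_j\lambda_j\nabla\phi_j^Tu$$

forces $\mu_i(\lambda)=\nu_i(\lambda)=0$. Thus $i$ is exposed, and it is regular because $c^*<\infty$.

Since $c>\kappa_i$, there is $u'\in Z_i$ with $u'_{y_i}u'_{w_i}<0$ and $Q_{\lambda,c}(u')<0$. Also $\nabla f^Tu'=0$. The line $u+tu'$ therefore meets $\mathcal C_R$ in a bounded segment, whose endpoints are nonzero and have one positive pair fewer. The form $Q_{\lambda,c}$ is concave on the segment, so it is nonpositive at an endpoint. This contradiction proves the claim.

It follows that $p^*$ is a strict local minimizer of EL($c$). For small $r$, the perturbed minimizers tend to $p^*$ by Subsection 1.4, and so they are local minimizers.

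It remains to show that $c$ is not unsafe. Condition 1 of Theorem 2.1 can hold only for an exposed pair. Such a pair has $k_i=0$, and $Q_{\lambda,c}$ takes a negative value on $Z_i$. Condition 2 therefore fails. ⋄

**3.2. The Lower Bound.** An infeasible local minimum does not by itself prevent exactness. We must construct infeasible points that are better than every feasible point in the ball.

LEMMA 3.2. *Assume (H1) and (H2). There is $r_0>0$ such that $p^*$ is the unique minimizer of (MPCC) on $U_{r_0}$ for all data $d'$ near $d$ that satisfy $g'(p^*)=0$, $h'(p^*)=0$ and admit some element of $\Lambda$ as a multiplier at $p^*$.*

**Proof** Otherwise there are such data $d_n\to d$, with multipliers $\lambda_n\to\lambda\in\Lambda$, and feasible points $p_n=p^*+t_nu_n$ with $f_n(p_n)\le f_n(p^*)$. Here $t_n\downarrow0$, $\|u_n\|=1$ and $u_n\to u$. Then $u\in\mathcal C$ and

$$0\ge\mathcal L_n(p_n,\lambda_n)-\mathcal L_n(p^*,\lambda_n)=\tfrac12t_n^2\big(u^TH_\lambda u+o(1)\big),$$

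contrary to (H2). ⋄

Fix a pair $i$ and put $\sigma=\sum_{j\in J^+\cap J_i}\phi_j$. For $\epsilon,\tau>0$ and $\eta\ge0$, define $d'$ by

$$\begin{aligned}g'(p)&=g(p-\tau e_i),\qquad h'(p)=h(p-\tau e_i),\\ f'(p)&=(f+\epsilon\sigma)(p-\tau e_i)-\eta\,(y_i+w_i-2\tau),\end{aligned}\tag{3.4}$$

where $\eta=0$ if $i\notin D$. The point $p_\tau=p^*+\tau e_i$ satisfies the constraints of EL($c$), and $f'(p_\tau)=f^*$. At this point $y^Tw$ equals $\tau y_i^*$ if $i\notin D$, and $\tau^2$ if $i\in D$.

LEMMA 3.3. *Let $p^*$ be the unique minimizer of (MPCC) on $U_r$, let $\lambda\in\Lambda$, and let $H_\lambda$ be positive definite on $Z$. If $i\in D$, assume that $\lambda$ exposes $i$. Fix $\epsilon>0$. The following bounds hold for all small $\tau$.*

(a) *If $i\notin D$, then $v(d')\ge f^*-\nu_i(\lambda)\tau-C\tau^2$.*

(b) *If $i\in D$, some dependence has $\mu_i(\delta)\nu_i(\delta)<0$, and $\eta>0$ is fixed and sufficiently small, then $v(d')\ge f^*+\eta\tau-C\tau^2$.*

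(c) *If $i\in D$, $c>0$, $Q_{\lambda,c}$ is positive definite on $Z_i$, and $\eta=c\tau$, then $v(d')\ge f^*+c\tau^2$.*

**Proof** Let $p=p_\tau+u\in U_r$ be feasible for (MPCC) with data $d'$. For fixed $\rho>0$, such points with $\|u\|\ge\rho$ accumulate, as $\tau,\eta\to0$, only at feasible points of the original problem other than $p^*$. There $f+\epsilon\sigma>f^*$. By compactness, their values exceed $f^*$ by a fixed positive amount when $\tau$ and $\eta$ are small. It therefore suffices to treat $\|u\|\le\rho$, for a small $\rho$ independent of $\tau$ and $\eta$.

Put $a=u_{y_i}$, $b=u_{w_i}$ and $s=\sigma(p^*+u)$. For $j\in J_i$, the value $\phi_j(p^*+u)$ is nonnegative if $j\in J^+$ and zero otherwise. Hence $0\le s\le C\|u\|$ and

$$\sum_{j\in J_i}|\nabla\phi_j^Tu|\le s+C\|u\|^2.\tag{3.5}$$

Writing $f=\mathcal L+\sum\lambda_j\phi_j$, we obtain

$$f'(p)-f^*\ge\epsilon s+\tfrac12u^TH_\lambda u+o(\|u\|^2)+\nu_i(\lambda)b-\eta(a+b).\tag{3.6}$$

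A quadratic form that is positive definite on the kernel of a linear map $R$ is bounded below by $\gamma\|u\|^2-C\|Ru\|^2$. Applying this fact to $Z$, we find for small $\rho$ that

$$\epsilon s+\tfrac12u^TH_\lambda u+o(\|u\|^2)\ge\gamma(s+\|u\|^2)-C\tau^2,\tag{3.7}$$

provided that $\nabla\phi_j^Tu=O(\tau+s+\|u\|^2)$ for every $j\in J$.

In case (a), $b=-\tau$. Together with (3.5), this shows that (3.7) applies, and (3.6) gives the bound.

In case (b), $\min\{a,b\}=-\tau$. The dependence and (3.5) give

$$|\mu_i(\delta)a+\nu_i(\delta)b|\le C(s+\|u\|^2).$$

The two coefficients have opposite signs, so $-\tau\le\max\{a,b\}\le C(s+\|u\|^2)$. Again (3.7) applies. Moreover,

$$-\eta(a+b)\ge\eta\tau-C\eta(s+\|u\|^2),$$

and the bound follows when $C\eta\le\gamma$.

In case (c), the identity $(\tau+a)(\tau+b)=0$ gives $-\eta(a+b)=c\tau^2+cab$. The form $u^TH_\lambda u+2cab$ is positive definite on $Z_i$. By (3.5), the right side of (3.6) is at least $c\tau^2+\epsilon s-Cs^2+\gamma\|u\|^2$, which is at least $c\tau^2$ for small $\rho$. ⋄

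**3.3. The Formula.**

THEOREM 3.4. *Under (H1) and (H2), the stable threshold exists and $\bar c=c^*$. In particular, it is finite if and only if every exposed pair is regular.*

**Proof** Lemma 3.1 gives $\limsup_{r\to0}\bar c_r\le c^*$. We show that $\bar c_r\ge c_i^*$ for every $i$ and every $r\le r_0$. Lemma 3.2 allows us to use Lemma 3.3.

If $i\notin D$, choose $\lambda$ attaining the maximum in (3.1). Part (a) and (1.1) give $c_r(d')\ge c_i^*-C\tau$. Let $\tau\to0$ and then $\epsilon\to0$.

If $i$ is exposed and regular, with $\kappa_i>0$, choose $c\in(0,\kappa_i)$ as in (3.3). Part (c) gives $c_r(d')\ge c$ for data arbitrarily close to $d$. Let $c\uparrow\kappa_i$.

Finally, let $i$ be exposed by $\lambda$ and not regular. There is a nonzero dependence with $\mu_i(\delta)\nu_i(\delta)\le0$. The gradients of the bounds are independent, so $\delta_j\ne0$ for some component $\phi_j$ of $-g$ or $h$. Add $\zeta_1y_i+\zeta_2w_i$ to $\phi_j$, and add $\lambda_j$ times this function to $f$. Neither $\mathcal L(\cdot,\lambda)$ nor $Z$ changes. The new data have a dependence whose coefficients on pair $i$ are

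$$\big(\mu_i(\delta)-\delta_j\zeta_1,\ \ \nu_i(\delta)-\delta_j\zeta_2\big).$$

These have strictly opposite signs for suitable, arbitrarily small $\zeta$.

By Lemma 3.2, part (b) applies to the new data. With (1.1), it gives $c_r(d')\ge\eta/\tau-C$. We can fix $\zeta$, $\epsilon$ and $\eta$, in this order, as small as we wish, and then let $\tau\to0$. Hence $\bar c_r=\infty$. ⋄

The same condition governs other penalties. Call a penalized problem *stably exact* if, for every sufficiently small $r$, its minimizers over $U_r$ are feasible for (MPCC) for all data in a neighborhood of $d$. The $L_1$ and $L_\infty$ elastic modes of [1, Section 3] amount to minimizing $f+cP$, where $P$ is the corresponding norm of the violation of all constraints.

COROLLARY 3.5. *Under (H1) and (H2), the following are equivalent.*

1. *Every exposed pair is regular.*
2. *EL($c$) is stably exact for some $c$.*
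3. *The $L_1$ elastic mode, or equivalently the $L_\infty$ mode, is stably exact for some parameter.*
4. *There is a differentiable function $\Phi(y,w)$, vanishing when $y,w\ge0$ and $y^Tw=0$, such that minimizing $f+\Phi$ subject to the constraints of EL($c$) is stably exact.*

**Proof** Statement 1 implies 2 by Lemma 3.1, and 2 implies 4.

To derive 3 from 1, choose $c$ and a radius $R$ as in Lemma 3.1, and let $v(d')$ refer to $U_R$. For small $r$ and $d'$ near $d$, each $p\in U_r$ is within $CP(p)$ of a point of $U_R$ that satisfies the constraints of EL($c$). By Lipschitz continuity,

$$f'(p)+c\,y^Tw+CP(p)\ge v(d').$$

Since $y^Tw\le P(p)$, we obtain $f'+(c+C+1)P\ge v(d')+P$ on $U_r$. The value $v(d')$ is attained at a feasible point of $U_r$, so every minimizer has $P=0$.

If 1 fails, take the data from the last part of the proof of Theorem 3.4. The partial derivatives of $\Phi$ with respect to $y_i$ and $w_i$ vanish at $(y^*,w^*)$. Each penalized objective in statements 2–4 therefore equals $f^*+o(\tau)$ at $p_\tau$. Every feasible point of $U_r$ has value at least $f^*+\eta\tau-C\tau^2$, so all three statements fail. ⋄

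**Discussion**

- For a fixed problem, the necessary bound [1, (1.23)] involves the smallest multiplier. The stable threshold involves the least favorable one.
- If $k\ge2$, then $\bar c$ is determined by $m$ linear programs over $\Lambda$. It is finite exactly when every multiplier has $\mu_i+\nu_i>0$ on every degenerate pair, and those pairs then contribute nothing to it. If, in addition, all pairs are degenerate, then $\bar c$ is either $0$ or $\infty$.
- Under linear independence $\bar c$ is finite, but it can exceed the threshold of the given problem. For $f=(y^2+w^2)/2$, with no constraints $g,h$, the parameter $0$ is exact, whereas (3.2) gives $\bar c=1$.
- The strict MFCQ of [1] does not ensure stability. Minimize $\|p\|^2$ subject to $x_2\ge x_1$, $x_2\ge-x_1$, $w=y-x_1$ and complementarity. At the origin, that condition and (H2) hold, and $\Lambda=\{0\}$. The pair is exposed, and a dependence gives its members opposite signs. Hence $\bar c=\infty$.

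## 4. Optimization of Parameterized Mixed P Variational Inequalities

We now consider the class of [1, Section 4]:

$$\min f(x,y,w,z)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0,\ \ F(x,y,w,z)=0,\ \ 0\le y\perp w\ge0 .\tag{4.1}$$

Here $x\in\mathcal R^n$, $z\in\mathcal R^l$, and $F$ has $m+l$ components, which we include among the $\phi_j$.

Throughout this section, $g,h$ satisfy MFCQ at $x^*$ and the Jacobian $[F_y\ F_w\ F_z]$ has the mixed P property at $p^*$. This means that every nonzero vector in its kernel has $u_{y_i}u_{w_i}>0$ for some $i$. By [1, Lemmas 4.1 and 4.2],

$$\theta\ne0,\ F_z^T\theta=0\quad\Longrightarrow\quad(F_y^T\theta)_i(F_w^T\theta)_i<0\ \text{ for some }i.\tag{4.2}$$

**4.1. Perturbations within the Class.**

LEMMA 4.1. *For (4.1), the set $\Lambda$ is bounded. If it is nonempty and (H2) holds, Theorem 3.4 remains valid when only perturbed problems of the form (4.1) are admitted.*

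**Proof** A dependence with $F$-component $\theta$ satisfies $F_z^T\theta=0$, $\mu=-F_y^T\theta$ and $\nu=-F_w^T\theta$. If it is nonnegative on $J^+$, then $\mu_i\nu_i\ge0$ for all $i$. By (4.2) we get $\theta=0$, and MFCQ makes the remaining components vanish. Thus $\Lambda$ is bounded.

The perturbations (3.4) preserve the form (4.1). So does the last perturbation in the proof of Theorem 3.4 if $\theta\ne0$, since $\phi_j$ can then be chosen among the components of $F$.

If $\theta=0$, then $\delta$ involves only $g$ and $h$. Choose $\hat\theta\ne0$ solving the $m+l-1$ equations $F_z^T\hat\theta=0$ and $(F_y^T\hat\theta)_s=0$, $s\ne i$. By (4.2), $(F_y^T\hat\theta)_i(F_w^T\hat\theta)_i<0$. For an index with $\delta_j\ne0$, add

$$-(\zeta/\delta_j)\,\hat\theta^TF_x(x-x^*)$$

to $\phi_j$, and add $\lambda_j$ times this function to $f$. The new data have a dependence with $F$-component $\zeta\hat\theta$, and hence with opposite signs on pair $i$. The Lagrangian is unchanged. For small $\zeta$, its Hessian is positive definite on the new null space, since unit vectors of that space accumulate in $Z$. Lemma 3.3(b) applies as before. ⋄

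**4.2. Perturbations of the Right-Hand Side.** Let $d_q$ be the data obtained by replacing $F=0$ with $F=q$ and changing nothing else.

We call $\Lambda$ *nondegenerate* if, for each $\lambda\in\Lambda$, the coordinates in $J^+$ that vanish at $\lambda$ are linearly independent as functionals on $\Theta$. This holds unless $\nabla f$ lies in a proper subspace of the span of the active gradients generated by some of them. It is therefore a generic condition on $\nabla f$ within that span.

THEOREM 4.2. *For (4.1), assume that $\Lambda$ is nonempty and nondegenerate, that (H2) holds, and that $\bar c=\infty$. There are a nonempty open cone $\Omega$ and $\gamma>0$ such that, for each $r\le r_0$,*

$$c_r(d_q)\ge\gamma/\|q\|\quad\text{for all sufficiently small }q\in\Omega .$$

**Proof** Some pair $i$ is exposed. By nondegeneracy, we can choose an exposing multiplier $\lambda$ whose other components in $J^+$ are at least some $\epsilon>0$. Let $\theta$ be its $F$-component.

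There are also dependences with $(\mu_i,\nu_i)=(1,0)$ and $(0,1)$. Denote their $F$-components by $-\alpha$ and $-\beta$. Let $q_0$ be the derivative of $F$ in the direction $e_i$. Applying the two dependences to $e_i$ gives $\alpha^Tq_0=\beta^Tq_0=1$.

Let $\|q-\tau q_0\|<\vartheta\tau$, with $\vartheta$ small. If $p=p^*+u$ satisfies the constraints of (RNLP) for $d_q$, and $s=\sigma(p)$, then

$$f(p)=f^*+\theta^Tq+\sum_{j\in J^+}\lambda_j\phi_j(p)+\tfrac12u^TH_\lambda u+o(\|u\|^2).\tag{4.3}$$

Every dependence satisfies $\sum_j\delta_j\phi_j(p)=O(\|u\|^2)$, so

$$y_i=\alpha^Tq+O(s+\|u\|^2),\qquad w_i=\beta^Tq+O(s+\|u\|^2).$$

These relations show that (3.7) applies. If $y_iw_i=0$, they also give $s+\|u\|^2\ge\tau/C$. Points away from $p^*$ are excluded as in Lemma 3.3. Consequently,

$$v(d_q)\ge f^*+\theta^Tq+\gamma\tau$$

for small $\tau$, where $\gamma$ is independent of small $\vartheta$.

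On the other hand, $p^*+\tau e_i$ violates the constraints of (RNLP) by $O(\vartheta\tau+\tau^2)$. The error bound provides a point satisfying them within a distance of the same order. By (4.3), at this point

$$f\le f^*+\theta^Tq+C(\vartheta\tau+\tau^2),\qquad y^Tw\le C\tau^2 .$$

Fix $\vartheta$ with $C\vartheta<\gamma/2$. Then (1.1) proves the bound on the cone $\Omega=\bigcup_{\tau>0}\{q:\|q-\tau q_0\|<\vartheta\tau\}$. ⋄

**4.3. Hidden Minkowski Matrices.** Assume that $D\ne\emptyset$ and that the gradients of $g,h$ at $x^*$ form a basis of $\mathcal R^n$. Consider the directions that satisfy the linearization of $F=0$, together with $u_x=0$ and $u_{w_i}=0$ for $i\notin D$. By the mixed P property they are parameterized by $u_{y_D}$, and

$$u_{w_D}=Mu_{y_D},\qquad\nabla f^Tu=\ell^Tu_{y_D},$$

for a P matrix $M$ and a vector $\ell$. The solutions of $\nabla_p\mathcal L=0$ correspond one-to-one to the solutions of $\mu_D+M^T\nu_D=\ell$. The set

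$$\mathcal P=\{\nu\in\mathcal R^D:\ \nu\ge0,\ \ell-M^T\nu\ge0\}$$

is bounded, because $M^T$ is a P matrix.

We say that $f$ *pins the design* if $\mathcal P$ is nonempty and the corresponding multipliers of $g$ are positive throughout $\mathcal P$. When $\mathcal P\neq\emptyset$, this can be arranged by subtracting a large multiple of $\sum_jg_j$ from $f$.

A P matrix $M$ is *hidden Minkowski* if $MX=Y$ and $a^TX+b^TY>0$ for some matrices $X,Y$ with nonpositive off-diagonal entries and some $a,b\ge0$. The class originates in Mangasarian's work on complementarity problems solvable by one linear program [8]. By results of Pang and Chandrasekaran [10] and Morris and Lawrence [9] (see also [4, Section 4.8]), a P matrix $M$ is hidden Minkowski if and only if some $\ell$ satisfies

$$(M_{SS}^T)^{-1}\ell_S>0\quad\text{for every nonempty }S\subseteq D.\tag{4.4}$$

THEOREM 4.3. *In the setting of this subsection, if $f$ pins the design, then $\bar c$ is finite if and only if (4.4) holds. An objective that pins the design and has a finite stable threshold exists if and only if $M$ is hidden Minkowski.*

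**Proof** We can identify $\Lambda$ with $\mathcal P$. Critical directions have $u_x=0$, so $\mathcal C=\{0\}$ by the mixed P property. Thus (H1) and (H2) hold. No pair is regular: we have $k=|D|$, and when $|D|=1$ the dependences satisfy $\mu=-M\nu$ with $M>0$. By Theorem 3.4, $\bar c$ is finite exactly when no pair is exposed.

The equivalence with (4.4) is the description of $\mathcal P$ as a combinatorial cube, as in [9]. We include the argument.

If no pair is exposed, then at every vertex exactly one member of each pair $(\mu_i,\nu_i)$ vanishes. The edge that releases this member must end where its partner vanishes. Hence every $S\subseteq D$ occurs as the support of $\nu$ at a vertex, which gives (4.4).

Conversely, assume (4.4). Let $\nu^S$ equal $(M_{SS}^T)^{-1}\ell_S$ on $S$ and zero elsewhere, and put $\mu^S=\ell-M^T\nu^S$. For $i\notin S$, the vector $\xi=\nu^{S\cup\{i\}}-\nu^S$ has $\xi_i>0$ and $\xi_j(M^T\xi)_j=0$ for $j\ne i$. The P property yields $\mu_i^S=(M^T\xi)_i>0$.

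Thus each $\nu^S$ is a vertex with exactly $|D|$ active constraints, and all its neighbors are of the same form. The graph of a polytope is connected, so there are no other vertices. No nonempty face can then have $\mu_i=\nu_i=0$.

The last assertion follows from the cited characterization. For sufficiency, take $f=\ell^Ty_D-K\sum_jg_j$, with $\ell$ as in (4.4) and $K$ large. ⋄

For the cyclic matrix (compare [16])

$$M=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},$$

condition (4.4) would require $\ell_1<\ell_2<\ell_3<\ell_1$. Every objective that pins the design therefore has $\bar c=\infty$, although $M+M^T$ is positive definite.

**4.4. Example of an Unstable Obstacle Problem.** If $M$ is a nonsingular M matrix, then $\mathcal P$ is nonempty exactly when $M^{-T}\ell\ge0$, whereas (4.4) is equivalent to $\ell>0$. The following problem satisfies the first condition and violates the second:

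$$\min\ 3y_2+w_2\quad\text{subject to}\quad w=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}y+q,\qquad0\le y\perp w\ge0 .$$

For $q=0$, the origin is the unique minimizer of EL($0$). It has the strictly positive multiplier $\mu=(1/2,1/2)$, $\nu=(1/2,5/2)$. However, the multiplier $\mu=(0,3)$, $\nu=(0,1)$ exposes the first pair.

For $q=(-\tau,\tau)$, the only feasible point is $y=(\tau/2,0)$, $w=(0,\tau/2)$. In the variables $w_1,y_2\ge0$, the objective of EL($c$) is

$$\tfrac12\left[\tau+(c\tau-1)w_1+(c\tau+9)y_2+c(w_1^2+3y_2^2)\right].$$

Hence $c$ is exact if and only if $c\ge1/\tau$. The multipliers of the two active bounds in (RNLP) remain equal to $-1/2$ and $9/2$. The large parameter is needed to reach the global solution, and the size of these multipliers gives no warning of it.

## 5. Conclusions

Under (H1) and (H2), we have determined the threshold above which one penalty parameter is locally exact for all nearby problems. It is finite under linear independence. With two or more independent dependences among the active gradients, it is finite precisely when no multiplier vanishes on both members of a degenerate pair. When it is infinite, neither relaxing the other constraints nor choosing another differentiable complementarity penalty restores stability.

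The mixed P property gives bounded multipliers and the global convergence result of [1], but it does not give a stable threshold. Without linear independence, a large penalty parameter need not indicate a shallow minimum.

Our results concern minimizers of the subproblems and do not exclude infeasible stationary points. If (H2) is weakened to quadratic growth with a multiplier that depends on the direction, Theorem 2.1 still applies, but we do not have a formula for $\bar c$.

## REFERENCES

[1] M. Anitescu, *On solving mathematical programs with complementarity constraints as nonlinear programs*, Preprint ANL/MCS-P864-1200, Argonne National Laboratory.

[2] M. Anitescu, P. Tseng and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Mathematical Programming, 110 (2007), pp. 337–371.

[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

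[4] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[5] L. Guo, G.-H. Lin and J. J. Ye, *Stability analysis for parametric mathematical programs with geometric constraints and its applications*, SIAM Journal on Optimization, 22 (2012), pp. 1151–1176.

[6] X. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, Journal of Optimization Theory and Applications, 123 (2004), pp. 365–390.

[7] Y. Hu and X. Liu, *The exactness of the $\ell_1$ penalty function for a class of mathematical programs with generalized complementarity constraints*, arXiv:2206.04844, 2022.

[8] O. L. Mangasarian, *Linear complementarity problems solvable by a single linear program*, Mathematical Programming, 10 (1976), pp. 263–270.

[9] W. D. Morris and J. Lawrence, *Geometric properties of hidden Minkowski matrices*, SIAM Journal on Matrix Analysis and Applications, 10 (1989), pp. 229–232.

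[10] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Mathematical Programming Study, 25 (1985), pp. 13–27.

[11] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optimization Methods and Software, 19 (2004), pp. 527–556.

[12] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM Journal on Numerical Analysis, 13 (1976), pp. 497–513.

[13] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Mathematical Programming Study, 19 (1982), pp. 200–221.

[14] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

[15] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), pp. 918–936.

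[16] A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Mathematics of Operations Research, 3 (1978), pp. 322–333.
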